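# Sampling Orderings of Bounded Local Variation: Sharp Mixing Exponents, Lower Bounds and Shapley Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—The cooperation preference aware Shapley value of Xie and Lui is an expectation under a distribution $\mu$ on the orderings of $N$ players. They sample $\mu$ by a Glauber dynamics that proposes one swap per round. Suppose that a swap changes $\ln\mu$ by at most $\ell$. Their guarantee needs $\ell=O(N^{-2})$ and $\Omega(N^2\log N)$ rounds. We determine the worst-case mixing time for all bounded $\ell$, up to lower-order terms in the exponent. For $\ell=O(N^{-1/2})$, every such $\mu$ mixes in $(1+o(1))N\ln N$ rounds at any fixed accuracy, and no sooner. For $\ell=\sqrt{c\ln N/N}$, the worst case over $\mu$ is $N^{1+c/24+o(1)}$ rounds. For fixed $\ell$, it is $\big(\frac{\sinh(\ell/2)}{\ell/2}\big)^{N+o(N)}$ rounds. When $N\ell^2/\ln N\to\infty$, every sampler that only evaluates the unnormalized density needs superpolynomially many evaluations in the worst case. Our spectral gap bound also gives an a priori sample size for estimating the Shapley value.**

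***Index Terms*—Shapley value, Glauber dynamics, mixing time, spectral gap, cutoff.**

## I. Introduction

The Shapley value pays each player her average marginal contribution over all orderings of the players. Xie and Lui [1] model pair-wise cooperation preferences by replacing the uniform average with a Gibbs distribution $\mu$. They sample from $\mu$ with a Markov chain that swaps two players at a time. Their central guarantee [1, Theorem 3] depends on the *local variation* $\|\mu\|_{LV}$, the largest factor by which one swap can change $\mu$. It covers only very weak preferences.

*Example 1 (The Existing Guarantee): For $N=10^4$ players, the guarantee requires $\|\mu\|_{LV}-1$ to be at most about $4\times10^{-8}$. It then asks for more than $5\times10^8$ rounds to reach accuracy $1/4$. In comparison, $N\ln N<10^5$.*

Some restriction is necessary, as the next example shows.

*Example 2 (A Bottleneck): Let $Y(\sigma)=\#\{i\ge3:\sigma_i<i\}-N/2$ and $\mu\propto e^{\ell|Y|}$. Then $\|\mu\|_{LV}\le e^{\ell}$. When $N\ell^2$ is large, $\mu$ has one mode on each side of $Y=0$, and the chain rarely crosses between them.*

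These examples raise three questions. *(1) How large can the local variation be before the chain slows down? (2) How many rounds are needed beyond that point? (3) Can another sampler tolerate a much larger local variation?* Our contributions are as follows, where $\|\mu\|_{LV}\le e^\ell$ and $\ell$ is bounded by an arbitrary constant.

- We bound the spectral gap and the mixing time with no further assumption on $\mu$. The range with a polynomial guarantee grows from $\ell=O(N^{-2})$ to $\ell=O(\sqrt{\log N/N})$. For $\ell=O(N^{-1/2})$, accuracy $\epsilon$ takes $O(N\log(N/\epsilon))$ rounds.
- We prove matching worst-case lower bounds, including the leading constant in the exponent. In this sense Example 2 is asymptotically the slowest instance.
- We show that no sampler based on evaluating the unnormalized density has polynomial worst-case cost beyond $\ell=O(\sqrt{\log N/N})$.
- We obtain a sample size for estimating the Shapley value that involves no unknown spectral gap. The difficulty of fixing the sample size in advance is noted as a limitation in [1].

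Section II gives the model and Section III the main results. Section IV treats arbitrary samplers, and Section V gives applications. Section VI discusses related work and Section VII concludes. The proofs of the theorems are in the Appendix.

## II. The Model & Problem Formulation

### A. Orderings and Preferences

Let $\Omega$ be the set of orderings $\sigma=(\sigma_1,\dots,\sigma_N)$ of $\{1,\dots,N\}$, and let $U$ be the uniform distribution on $\Omega$. Write $\sigma^{ij}$ for $\sigma$ with positions $i$ and $j$ swapped, with $\sigma^{ii}=\sigma$. The target distribution is
$$\mu(\sigma)\propto e^{H(\sigma)}.$$
In [1], $H=\alpha\Upsilon$, where $\alpha$ is a sensitivity parameter. The score $\Upsilon(\sigma)\ge0$ is any function of the aggregate preferences $\Gamma$ of the coalitions $\{\sigma_1,\dots,\sigma_n\}$, $n\le N$, and $\Gamma$ is computed from pair-wise weights $w_{mn}\in[0,1]$. We allow any $H:\Omega\to\mathbb R$.

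Given a payoff function $V$, let $\Delta(\sigma,n)$ be the marginal contribution of player $n$ to her predecessors in $\sigma$. Her share is $\phi_n(V)=\mathbb E_\mu\Delta(\sigma,n)$.

*Definition 1: The local variation is $\|\mu\|_{LV}=\max_{\sigma,i,j}\mu(\sigma)/\mu(\sigma^{ij})$. A function on $\Omega$ is $\ell$-Lipschitz if every swap changes it by at most $\ell$.*

Thus $\|\mu\|_{LV}\le e^\ell$ exactly when $H$ is $\ell$-Lipschitz.

### B. The Glauber Dynamics

One round of [1, Algorithm 4] picks distinct positions $i,j$ uniformly at random. It moves from $\sigma$ to $\sigma^{ij}$ with probability $\mu(\sigma^{ij})/(\mu(\sigma)+\mu(\sigma^{ij}))$, and otherwise stays at $\sigma$.

The transition matrix $P$ is an average of orthogonal projections in $L^2(\mu)$. It is therefore reversible with nonnegative eigenvalues. Let $\beta$ be its spectral gap, and define the mixing time
$$T_\mu(\epsilon)=\min\{t:\ \max_\sigma\|P^t(\sigma,\cdot)-\mu\|_{TV}\le\epsilon\}.$$
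An *$\epsilon$-Oracle* returns independent samples from a law within total variation distance $\epsilon$ of $\mu$. Independent runs of length $T\ge T_\mu(\epsilon)$ implement one.

### C. Problem Formulation

Theorem 3 of [1] assumes $\|\mu\|_{LV}\le\binom N2/(\binom N2-2)$, that is, $\ell\le(4+o(1))/N^2$. The number of rounds it prescribes is at least $(\binom N2-1)\ln(N/\epsilon)$.

*Problem 1: Determine the worst-case mixing time $T^*(N,\ell)=\sup\{T_\mu(1/4):\|\mu\|_{LV}\le e^\ell\}$.*

The answer is expressed through
$$\psi(\ell)=\ln\frac{\sinh(\ell/2)}{\ell/2},\qquad \kappa=N\psi(\ell),\qquad \omega=\sqrt{(1+\kappa)\ln(2+\kappa)}.$$
We have $\psi(\ell)\le\ell^2/24$, and $\psi(\ell)=\ell^2/24+O(\ell^4)$ as $\ell\to0$. Also, $\omega$ is bounded when $\kappa$ is, and $\omega=o(\kappa)$ as $\kappa\to\infty$.

## III. Sampling Guarantees

### A. An Upper Bound

**Theorem 1:** *For every $L>0$ there is a constant $C$ with the following property. Let $N\ge10$, $0<\ell\le L$ and $\|\mu\|_{LV}\le e^\ell$. Then*
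$$1/\beta\ \le\ \tau\triangleq N\exp(\kappa+C\omega).$$
*Moreover, for every $\epsilon\in(0,1)$ and every initial ordering, the Glauber dynamics implements an $\epsilon$-Oracle of $\mu$ whenever*
$$T\ \ge\ \min\Big\{\tau\ln\frac N\epsilon,\ \ N\ln N+4N\ln\ln N+\frac\tau\epsilon\Big\}.\tag{1}$$

When $\ell=O(N^{-1/2})$, we have $\tau=O(N)$. Theorem 1 thus admits a sensitivity larger than that of [1] by a factor of order $N^{3/2}$, while saving a factor of order $N$ in the number of rounds. The second expression in (1) separates the time needed to forget the initial ordering from the time needed to cross bottlenecks.

### B. Lower Bounds

**Theorem 2:** *(a) For every $L>0$ there is a constant $C$ such that, for all $N\ge10$ and $0<\ell\le L$, some $\mu$ with $\|\mu\|_{LV}\le e^\ell$ satisfies*
$$\min\{1/\beta,\ T_\mu(1/4)\}\ \ge\ N\exp(\kappa-C\omega).$$
*(b) Fix $\epsilon\in(0,1)$. Along any sequence of distributions with $N\to\infty$ and $\|\mu\|_{LV}\to1$, we have $T_\mu(\epsilon)\ge(1-o(1))N\ln N$.*

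Substituting values of $\ell$ in Theorems 1 and 2 gives the following answer to Problem 1.

**Corollary 1:** *Let $N\to\infty$ with $c>0$ fixed.*

| Regime | $T^*(N,\ell)$ |
|---|---|
| $N\ell^2\le c\ln\ln N$, $\ c<24$ | $(1+o(1))N\ln N$ |
| $N\ell^2=c\ln\ln N$, $\ c>24$ | $N(\ln N)^{c/24+o(1)}$ |
| $N\ell^2=c\ln N$ | $N^{1+c/24+o(1)}$ |
| $\ell>0$ fixed | $\big(\frac{\sinh(\ell/2)}{\ell/2}\big)^{N+o(N)}$ |

*In the first regime, every sequence with $\|\mu\|_{LV}\le e^\ell$ has cutoff: $T_\mu(\epsilon)=(1+o(1))N\ln N$ for each fixed $\epsilon\in(0,1)$.*

### C. Discussions

**Tightness.** Outside the first regime, the bounds are sharp for the worst $\mu$, and a particular $\mu$ may mix much faster. We have not optimized $C$ and claim no numerical gain for small $N$.

**Novelty.** Path coupling needs a contraction at every pair of neighboring states. Comparing $\mu$ directly with $U$ costs a factor exponential in the full range of $H$, which can be of order $N\ell$. We instead reveal an ordering one position at a time. At each stage we compare $\mu$ with $U$ only on those completions where $H$ is not far below its conditional mean. This costs roughly the ratio of the arithmetic to the geometric mean of $e^H$. The key step, Lemma 3, shows that the other completions can be discarded without losing any factor of $N$.

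## IV. Extension to Arbitrary Samplers

We now allow any adaptive randomized algorithm that knows $N$ and $\ell$, and accesses $H$ only by evaluating it.

**Theorem 3:** *Let $N\ge3$ and $\ell>0$. Suppose that, for every $\ell$-Lipschitz $H$, an algorithm makes at most $m$ evaluations and outputs an ordering whose law is within total variation distance $1/4$ of $\mu$. Then*
$$m+1\ \ge\ \frac{e^{-2\ell}}5\Big(\frac{\ell/4}{\tanh(\ell/4)}\Big)^{N/2}.$$

As $\ell\to0$, the last factor is $\exp((1+o(1))N\ell^2/96)$. The class of $\ell$-Lipschitz functions grows with $\ell$. Together with Theorem 1, this shows that polynomially many evaluations suffice in the worst case if and only if $\ell=O(\sqrt{\log N/N})$.

The hard instances in Theorems 2(a) and 3 belong to the preference model of [1]. Take the weights $w_{mn}$, $m\ne n$, to be distinct powers of $1/2$. Then the aggregate preference in [1, Eq. (7)] identifies every coalition of size at least two. Hence any nonnegative function of $(\sigma_3,\dots,\sigma_N)$ is an admissible $\Upsilon$, and our instances have this form.

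## V. Applications

### A. Estimating the Shapley Value

Let $\|\Delta\|_\infty=\max_{\sigma,n}|\Delta(\sigma,n)|$.

**Corollary 2:** *In the setting of Theorem 1, let $\varepsilon>0$ and $\delta\in(0,1)$. Discard the first $\lceil\tau\ln(2N/\delta)\rceil$ rounds, and let $\widehat\phi_n(V)$ be the average of $\Delta(\sigma,n)$ over the next*
$$T\ge4\tau\|\Delta\|_\infty^2\,\varepsilon^{-2}\ln(4N/\delta)$$
*rounds. With probability at least $1-\delta$, we have $|\widehat\phi_n(V)-\phi_n(V)|\le\varepsilon$ for all $n$.*

*Proof:* By Theorem 1, we may treat the retained trajectory as stationary at a cost of $\delta/2$ in probability. We use the following bound of León and Perron [5]. For a stationary finite ergodic reversible chain with second eigenvalue $\lambda\ge0$, the $T$-step average of a $[0,1]$-valued function exceeds its mean by $x$ or more with probability at most $\exp(-2\frac{1-\lambda}{1+\lambda}Tx^2)$. Here $\frac{1-\lambda}{1+\lambda}\ge\frac1{2\tau}$ and $x=\varepsilon/(2\|\Delta\|_\infty)$. A union bound over both tails and all players completes the proof. ∎

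### B. Social Networks of Bounded Degree

Let the aggregate preference of a coalition $\mathcal C$ be $\sum_{m,n\in\mathcal C}w_{mn}$. Let $\Upsilon(\sigma)$ be its average over the $N$ prefixes of $\sigma$. Suppose that $\sum_m(w_{mn}+w_{nm})\le d$ for every $n$.

A swap replaces at most one member of each prefix, so we may take $\ell=\alpha d$. For $\alpha d=O(N^{-1/2})$, Corollary 2 then estimates all shares within $\varepsilon\le\|\Delta\|_\infty$ in $O(N\|\Delta\|_\infty^2\varepsilon^{-2}\log(N/\delta))$ rounds. This holds for every such network and every payoff function.

## VI. Related Work

**Markov chains on orderings.** The closest results are [1, Theorem 3] and the work of Bou-Rabee and Wang [2]. The latter use path coupling to prove an $O(N^2\log N)$ bound for an idealized orbit sampler, and for the swap chain studied here. They assume a Lipschitz energy and a temperature high enough for one-step contraction. For the uniform target, Diaconis and Shahshahani [3] proved cutoff for random transpositions, and we use a refinement by Saloff-Coste and Zúñiga [4]. Other results exploit a specific target, such as Ewens measures [6], Mallows models [7] or the equilibria of biased adjacent transpositions [8]. Theorem 1 uses only the local variation.

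**Perturbation of functional inequalities.** Holley and Stroock [9] treated bounded perturbations. Lipschitz perturbations of diffusions were studied by Aida and Shigekawa [10], Fathi, Mikulincer and Shenfeld [11], and Brigati and Pedrotti [12]. The last two papers obtain dimension-free constants, exponential in the squared Lipschitz constant, from transport maps in continuous space. Our spectral gap bound is a counterpart for orderings with a different proof. Example 2 is a discrete version of the absolute-value perturbation of a Gaussian discussed in [11], [12].

**Proof techniques.** Revealing coordinates successively is the martingale method of Maurey [13] and Lu and Yau [14]. The second half of Lemma 4 adapts the entropy argument of Gao and Quastel [15]. Lemma 2 is an auxiliary sharpening of Maurey's inequality, which we prove in full and for which we claim no priority. Dyadic truncation is standard [16]. So is hiding a bump to prove a query lower bound; see, for example, [17].

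## VII. Conclusion

For bounded local variation, the worst-case mixing time of the swap dynamics is governed by $N\ln N$ and $Ne^{\kappa}$. It is polynomial exactly when $\ell=O(\sqrt{\log N/N})$, and no evaluation-based sampler has a larger polynomial range.

Two questions are not settled here. One is the true size of the correction term $\omega$. The other is the best exponent for arbitrary samplers, where for small $\ell$ our bounds leave a gap between $N\ell^2/96$ and $N\ell^2/24$.

## Appendix: Proofs

### A. Preliminaries

The constant $C$ depends only on $L$ and may change from line to line. Put
$$B=2+N\ell^2,\qquad Z=\mathbb E_Ue^H,\qquad \rho=\mu/U=e^H/Z.$$
Since $\psi(\ell)$ is comparable to $\ell^2$ on $(0,L]$, we have $B\le C(1+\kappa)$. Constants and fixed powers of $B$ can therefore be absorbed into $e^{C\omega}$.

For a distribution $\nu$, let
$$\mathcal D_\nu(f)=\mathbb E_{\sigma\sim\nu}\operatorname{avg}_{i\ne j}\big(f(\sigma)-f(\sigma^{ij})\big)^2.$$
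Recall that $\beta=\min_f\mathcal E(f)/\mathrm{Var}_\mu f$, where $\mathcal E$ is the Dirichlet form of $P$. Acceptance probabilities are at least $e^{-\ell}/2$, so
$$\tfrac14e^{-\ell}\,\mathcal D_\mu(f)\le\mathcal E(f)\le\tfrac12\mathcal D_\mu(f).\tag{2}$$

**Partial orderings.** A partial ordering $\eta$ assigns distinct players to some positions. Let $I$ be its set of free positions and $A$ its set of free players, with $|I|=|A|=k$. We use the following notation.

- $\mathbb E_\eta$ averages over the completions $\sigma$ of $\eta$.
- For $(i,a)\in I\times A$, $\mathbb E_{\eta,ia}$ averages over the completions with $\sigma_i=a$, and over an independent uniform $j\in I$. Under it we write $\sigma'=\sigma^{ij}$.
- $\langle\cdot\rangle$ averages over $(i,a)\in I\times A$.

The ordering $\sigma'$ is a uniform completion of $\eta$. Hence
$$\partial f(i,a)\triangleq\mathbb E_{\eta,ia}f-\mathbb E_\eta f=\mathbb E_{\eta,ia}[f(\sigma)-f(\sigma')].\tag{3}$$
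Every row and column of the matrix $\partial f$ sums to zero.

**Revealing an ordering.** Draw an ordering from $\nu=rU$ and reveal its positions in an independent uniformly random order. Let $\mathbb E^\nu_k$ be the expectation over the partial ordering $\eta$ seen when $k$ positions remain. Then $\mathbb E_k^\nu[\,\cdot\,]=\mathbb E_k^U[(\mathbb E_\eta r)\,\cdot\,]$.

Given $\eta$, the next revealed pair $(i,a)$ has density
$$q(i,a)=\mathbb E_{\eta,ia}r/\mathbb E_\eta r$$
with respect to the uniform law on $I\times A$. Every row and column of $q$ has average one. Telescoping and the chain rule for the relative entropy $\mathrm{KL}$ give
$$\mathbb E_\nu f-\mathbb E_Uf=\sum_{k=2}^N\mathbb E^\nu_k\langle q\,\partial f\rangle,\qquad \mathrm{KL}(\nu\|U)=\sum_{k=2}^N\mathbb E_k^\nu\langle q\ln q\rangle.\tag{4}$$
Finally, if $G\ge0$ and $G(\sigma,\sigma)=0$, then by symmetry
$$\mathbb E_k^U\big\langle\mathbb E_{\eta,ia}G(\sigma,\sigma')\big\rangle=\tfrac{k-1}k\,\mathbb E_U\operatorname{avg}_{i\ne j}G(\sigma,\sigma^{ij}).\tag{5}$$

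**Lemma 1:** *Let $\eta$ have $k\ge2$ free positions.*

*(i) If $H$ is $\ell$-Lipschitz, then $|\partial H|\le\ell$ and $|\partial H(i,a)-\partial H(i,b)|\le\ell$. Moreover, $\mathbb E_\eta e^{\lambda(H-\mathbb E_\eta H)}\le e^{k\lambda^2\ell^2/8}$ for all real $\lambda$, and $\mathbb P_\eta(H<\mathbb E_\eta H-s)\le e^{-2s^2/(k\ell^2)}$ for $s\ge0$.*

*(ii) Every $f$ satisfies $\langle(\partial f)^2\rangle\le\mathbb E_\eta f^2/(k-1)$.*

*Proof:* (i) The first bound follows from (3), and the second from exchanging players $a$ and $b$. Each increment of the Doob martingale of $H$ thus lies in an interval of length $\ell$. Hoeffding's lemma and Markov's inequality give the rest, as in [13].

(ii) Let $g=\partial f$ and $G(\sigma)=\sum_{i\in I}g(i,\sigma_i)$. The zero row and column sums give $\mathbb E_\eta[fG]=k\langle g^2\rangle$ and $\mathbb E_\eta G^2=\frac{k^2}{k-1}\langle g^2\rangle$. Apply Cauchy–Schwarz. ∎

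### B. An Exponential Moment

The next lemma supplies the constant in the exponent. Using Lemma 1(i) in its place would give Theorem 1 with $N\ell^2/8$ instead of $\kappa$.

**Lemma 2:** *For every $\ell$-Lipschitz $H$ and every partial ordering $\eta$,*
$$\ln\mathbb E_\eta e^{H-\mathbb E_\eta H}\le K\triangleq\kappa+8\ell^2e^{2\ell}\sqrt N.$$

*Proof:* The completions of $\eta$ form a smaller instance of $\Omega$, and $K$ increases with $N$. It therefore suffices to treat the empty partial ordering. Put $F=H/\ell$. By (4) with $\nu=\mu$,
$$\ln\mathbb E_Ue^{H-\mathbb E_UH}=\mathbb E_\mu H-\mathbb E_UH-\mathrm{KL}(\mu\|U)=\sum_{k=2}^N\mathbb E_k^\mu\langle q(\ell\,\partial F-\ln q)\rangle.$$
Fix a partial ordering $\eta$ with $k\ge2$ free positions, and write $g_{ia}=\partial F(i,a)$. Since $\sum_{k=2}^N(k-1)^{-1/2}\le2\sqrt N$, it is enough to prove
$$\langle q(\ell g-\ln q)\rangle\le\psi(\ell)+4\ell^2e^{2\ell}(k-1)^{-1/2}.\tag{6}$$

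*Step 1: a constraint on $g$.* Let $G_{jb}(\sigma)\in[-1,1]$ be the change in $F$ when player $b$ is swapped into position $j$. This swap turns a uniform completion into a uniform completion with $\sigma_j=b$. The same holds conditionally on $\sigma_i=a$ when $i\ne j$ and $a\ne b$. For such indices,
$$\mathbb E_\eta[F\mid\sigma_i=a,\sigma_j=b]=\mathbb E_\eta F+g_{ia}+g_{jb}+\partial G_{jb}(i,a).$$
Exchanging $a$ and $b$ changes the left side by at most one. Therefore
$$(g_{ia}-g_{ib}-g_{ja}+g_{jb}-1)_+\le|\partial G_{jb}(i,a)|+|\partial G_{ja}(i,b)|.$$
This also holds when $i=j$ or $a=b$, since its left side is then zero. Lemma 1(ii) gives
$$\operatorname{avg}_{i,j,a,b}\,(g_{ia}-g_{ib}-g_{ja}+g_{jb}-1)_+^2\le4/(k-1).\tag{7}$$

*Step 2: centering.* Put $z_{iab}=g_{ia}-g_{ib}-m_{ab}$, where $m_{ab}\in[-\frac12,\frac12]$ is chosen so that
$$\operatorname{avg}_i(z_{iab}-\tfrac12)_+=\operatorname{avg}_i(-z_{iab}-\tfrac12)_+\triangleq\xi_{ab}.$$
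Such a choice exists by continuity. Indeed $|g_{ia}-g_{ib}|\le1$, so the left side vanishes at $m_{ab}=\frac12$ and the right side at $m_{ab}=-\frac12$. By symmetry we may take $m_{ba}=-m_{ab}$.

Apply $4x_+y_+\le(x+y)_+^2$ with $x=z_{iab}-\frac12$ and $y=-z_{jab}-\frac12$. Averaging and using (7) yields $\operatorname{avg}_{a,b}\xi_{ab}^2\le1/(k-1)$. Hence $\operatorname{avg}_{a,b}\xi_{ab}\le(k-1)^{-1/2}$.

*Step 3: comparison with a uniform variable.* Let
$$y_{ia}=\operatorname{avg}_bz_{iab}=g_{ia}-\operatorname{avg}_bm_{ab}.$$
Then $|y|\le2$ and $\langle y\rangle=0$. Also $\langle qy\rangle=\langle qg\rangle$, because the columns of $q$ have average one and $m$ is antisymmetric.

For $S\subseteq A$ with $|S|=pk$, antisymmetry of $z_{iab}$ in $(a,b)$ gives
$$\frac1k\sum_{a\in S}y_{ia}=\frac1{k^2}\sum_{a\in S,\,b\notin S}z_{iab}\le\frac{p(1-p)}2+\operatorname{avg}_{a,b}(z_{iab}-\tfrac12)_+.$$
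Let $\zeta$ be uniform on $[-\frac12,\frac12]$. For every real $t$,
$$\frac{p(1-p)}2-tp=\int_{1/2-p}^{1/2}(x-t)\,dx\le\mathbb E(\zeta-t)_+.$$
Take $S=\{a:y_{ia}>t\}$ and average over $i$. This gives
$$\langle(y-t)_+\rangle\le\mathbb E(\zeta-t)_++(k-1)^{-1/2}.$$
For $|x|\le2$, Taylor's formula reads
$$e^{\ell x}=e^{-2\ell}(1+\ell(x+2))+\ell^2\int_{-2}^2e^{\ell t}(x-t)_+\,dt.$$
Both $y$ and $\zeta$ have mean zero, and $\mathbb Ee^{\ell\zeta}=e^{\psi(\ell)}$. Thus
$$\langle e^{\ell y}\rangle\le e^{\psi(\ell)}+4\ell^2e^{2\ell}(k-1)^{-1/2}.$$
Jensen's inequality gives $\langle q(\ell y-\ln q)\rangle\le\ln\langle e^{\ell y}\rangle$. Since $\psi\ge0$, this proves (6). ∎

### C. Proof of Theorem 1: The Spectral Gap

**Lemma 3:** *Let $\nu=rU$ be a distribution with $\nu\le M\mu$ and $\mathcal D_U(\sqrt r)\le B/N$. Let $f:\Omega\to[0,1]$ satisfy $\mathbb E_\nu f-\mathbb E_Uf\ge\frac12$. Then*
$$MN\,\mathcal D_\mu(f)\ge e^{-\kappa-C\omega}.$$

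*Proof:* Since $\langle\partial f\rangle=0$, (4) gives
$$\tfrac12\le\sum_{k=2}^N\mathbb E^\nu_k\langle(q-1)\,\partial f\rangle.\tag{8}$$
Put $d^2=\langle(\sqrt q-1)^2\rangle$. By the triangle inequality in $L^2$,
$$\big(\sqrt{\mathbb E_{\eta,ia}r}-\sqrt{\mathbb E_\eta r}\big)^2\le\mathbb E_{\eta,ia}\big(\sqrt{r(\sigma)}-\sqrt{r(\sigma')}\big)^2.$$
Together with (5), this yields
$$\mathbb E_k^\nu d^2\le\mathcal D_U(\sqrt r)\le B/N.\tag{9}$$

*Step 1: splitting the increment.* Set
$$\delta=\frac1{4(4+L)B},\qquad s=\ell\sqrt{N\ln(1/\delta)}.$$
For each $\eta$, define the $\ell$-Lipschitz function
$$\chi(\sigma)=\min\{1,\ (H(\sigma)-\mathbb E_\eta H+s+2\ell+1)_+\}.$$
Writing $f=\chi f+(1-\chi)f$ and using (3), we get $\partial f=u+v+w$, where
$$\begin{aligned}u(i,a)&=\mathbb E_{\eta,ia}[\chi(\sigma)(f(\sigma)-f(\sigma'))],\\ v(i,a)&=\mathbb E_{\eta,ia}[(\chi(\sigma)-\chi(\sigma'))f(\sigma')],\\ w&=\partial((1-\chi)f).\end{aligned}$$

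*Step 2: the terms $v$ and $w$.* Outside the event $\{H(\sigma)<\mathbb E_\eta H-s-\ell\}$, the function $\chi$ equals one at $\sigma$ and at all its neighbors. By Lemma 1(i), under both $\mathbb E_\eta$ and $\mathbb E_{\eta,ia}$ this event has probability at most
$$e^{-2s^2/(k\ell^2)}=\delta^{2N/k}\le\delta^2k/N.$$
The last step uses $\delta^{2(x-1)}\le e^{1-x}\le1/x$ for $x=N/k\ge1$.

It follows that $|v|\le\ell\delta^2$ and $|w|\le\delta^2$. Lemma 1(ii) also gives $\langle w^2\rangle\le\frac{\delta^2k}{N(k-1)}\le2\delta^2/N$. Hence
$$|v+w|\le(1+L)\delta,\qquad\langle(v+w)^2\rangle\le2\delta^2B/N.$$
Since $q-1=(\sqrt q-1)^2+2(\sqrt q-1)$,
$$\langle(q-1)(v+w)\rangle\le(1+L)\delta\,d^2+2\delta d\sqrt{2B/N}.$$
By (9), these terms contribute at most $(1+L+2\sqrt2)\delta B\le\frac14$ to (8).

*Step 3: the term $u$.* We have $r\le M\rho$. By Lemmas 1(i) and 2, both $\mathbb E_\eta r$ and $\mathbb E_{\eta,ia}r$ are at most $Me^{K+\ell+\mathbb E_\eta H}/Z$. Wherever $\chi(\sigma)>0$, we also have $e^{\mathbb E_\eta H}/Z\le e^{s+2\ell+1}\rho(\sigma)$. With $R=e^{K+s+3\ell+1}$, it follows that
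$$(\mathbb E_{\eta,ia}r+\mathbb E_\eta r)\,\chi(\sigma)^2\le2MR\,\rho(\sigma).$$
Applying Jensen's inequality to $u^2$ and then (5), we obtain
$$\mathbb E_k^\nu\langle(q+1)u^2\rangle=\mathbb E_k^U\langle(\mathbb E_{\eta,ia}r+\mathbb E_\eta r)u^2\rangle\le2MR\,\mathcal D_\mu(f).$$
By Cauchy–Schwarz, $\langle(q-1)u\rangle\le d\,\langle2(q+1)u^2\rangle^{1/2}$. A second application, together with (8), (9) and Step 2, gives
$$\tfrac14\le N\sqrt{B/N}\,\sqrt{4MR\,\mathcal D_\mu(f)}.$$
Thus $MN\mathcal D_\mu(f)\ge1/(64BR)$. Finally, $K\le\kappa+C\omega$ and $s\le C\omega$, so $64BR\le e^{\kappa+C\omega}$. ∎

We now bound the gap. Let $h\ge0$ be nonzero with $U(h>0)\le\frac12$, and put $\lambda=\mathcal D_\mu(h)/\mathbb E_\mu h^2$. We claim that
$$N\lambda\ge e^{-\kappa-C\omega}.\tag{10}$$
We may assume $32N\lambda\le1$.

For $n\in\mathbb Z$, let $h_n=\min\{(h-2^n)_+,2^n\}$. These are nondecreasing functions of $h$ that sum to $h$, so $\sum_n\mathcal D_\mu(h_n)\le\mathcal D_\mu(h)$. Also $h^2/16\le\sum_nh_n^2\le h^2$, where the lower bound holds because $h_n=2^n>h/4$ when $2^{n+1}\le h<2^{n+2}$. Hence some $n$ satisfies
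$$m\triangleq\mathbb E_\mu h_n^2>0,\qquad\mathcal D_\mu(h_{n-1})+\mathcal D_\mu(h_n)\le32\lambda m.$$

Take $\nu=h_n^2\mu/m$, $M=4^n/m$ and $f=h_{n-1}/2^{n-1}$. Then $\nu\le M\mu$, the function $f$ equals one on the support of $\nu$, and $\mathbb E_Uf\le\frac12$. Moreover, $M\mathcal D_\mu(f)\le128\lambda$.

It remains to check the condition on $\sqrt r=h_n\sqrt{\rho/m}$. For neighbors $x,y$ with $\rho(x)\ge\rho(y)$,
$$\big|h_n(x)\sqrt{\rho(x)}-h_n(y)\sqrt{\rho(y)}\big|\le\sqrt{\rho(y)}\,|h_n(x)-h_n(y)|+\tfrac\ell2h_n(x)\sqrt{\rho(x)}.$$
Squaring and averaging gives $m\,\mathcal D_U(\sqrt r)\le2\mathcal D_\mu(h_n)+\ell^2m$. Therefore $\mathcal D_U(\sqrt r)\le64\lambda+\ell^2\le B/N$, and Lemma 3 proves (10).

For an arbitrary function $\varphi$, let $c$ be a median of $\varphi$ under $U$, and put $h_\pm=(\varphi-c)_\pm$. Then
$$\mathrm{Var}_\mu\varphi\le\mathbb E_\mu h_+^2+\mathbb E_\mu h_-^2,\qquad\mathcal D_\mu(h_+)+\mathcal D_\mu(h_-)\le\mathcal D_\mu(\varphi).$$
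Applying (10) to $h_\pm$ and using (2) gives $1/\beta\le Ne^{\kappa+C\omega}$. ∎

### D. Proof of Theorem 1: The Mixing Time

Let $Q$ be the transition matrix for $H=0$, and put $\theta=\tanh(\ell/2)\le\ell/2$. All acceptance probabilities of $P$ lie in $[\frac{1-\theta}2,\frac{1+\theta}2]$. Hence $|P-Q|\le\theta Q$ entrywise.

Write $\Xi(\nu_1\|\nu_2)=\ln\sum_\sigma\nu_1(\sigma)^2/\nu_2(\sigma)$. Jensen's inequality and Cauchy–Schwarz give $\mathrm{KL}\le\Xi$ and
$$\nu_1(\mathcal A)^2\le e^{\Xi(\nu_1\|\nu_2)}\nu_2(\mathcal A)\quad\text{for all }\mathcal A\subseteq\Omega.\tag{11}$$
The inequality $\mathbb E_{\nu_1}g\le\mathrm{KL}(\nu_1\|\nu_2)+\ln\mathbb E_{\nu_2}e^g$, with $g=\ln(\nu_2/\nu_3)$, gives
$$\mathrm{KL}(\nu_1\|\nu_3)\le2\,\mathrm{KL}(\nu_1\|\nu_2)+\Xi(\nu_2\|\nu_3).\tag{12}$$

**Lemma 4:** *If $\ell\le\frac12$, then every distribution $\nu$ satisfies*
$$\mathrm{KL}(\nu P\|U)\le\big(1-\tfrac1{4N}\big)\mathrm{KL}(\nu\|U)+\ell^2.$$

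*Proof:* Let $\tilde\nu=\nu Q$. Draw $(x,y)$ with probability $\nu(x)Q(x,y)$, and put
$$X=\ln\frac{\nu(x)}{\tilde\nu(y)},\qquad J=\mathbb EX=\mathrm{KL}(\nu\|U)-\mathrm{KL}(\tilde\nu\|U).$$
As $Q$ is symmetric, $X$ is the log-likelihood ratio of the laws $\nu(x)Q(x,y)$ and $\tilde\nu(y)Q(y,x)$. The mean of its negative part is at most their total variation distance. Pinsker's inequality then gives $\mathbb E|X|\le J+\sqrt{2J}$.

The rows of $P-Q$ sum to zero, so
$$\mathrm{KL}(\nu P\|U)=\mathrm{KL}(\nu P\|\tilde\nu)+\mathrm{KL}(\tilde\nu\|U)+\sum_{x,y}\nu(x)(P-Q)(x,y)\ln\frac{\tilde\nu(y)}{\nu(x)}.$$
The first term is at most $\theta^2$, because $|\nu P-\tilde\nu|\le\theta\tilde\nu$. The last is at most $\theta\,\mathbb E|X|$. Using $\theta\le\frac14$ and $\theta\sqrt{2J}\le J/4+2\theta^2$, we get
$$\mathrm{KL}(\nu P\|U)\le\mathrm{KL}(\nu\|U)-J/2+3\theta^2.$$

It remains to show that $\mathrm{KL}(\nu\|U)\le2NJ$. With $\tilde\nu^{ij}(\sigma)=\tilde\nu(\sigma^{ij})$, we have
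$$2J=\mathrm{KL}(\nu\|\tilde\nu)+\operatorname{avg}_{i\ne j}\mathrm{KL}(\nu\|\tilde\nu^{ij}).$$
Fix a set $I$ of $k$ positions and $i,j\in I$. Let $\eta$ be the restriction of a sample from $\nu$ to the positions outside $I$. By data processing and the chain rule,
$$\mathrm{KL}(\nu\|\tilde\nu^{ij})\ge\mathbb E\,\mathrm{KL}\big(\nu(\sigma_i\in\cdot\mid\eta)\,\big\|\,\tilde\nu(\sigma_j\in\cdot\mid\eta)\big).$$
The average over $j\in I$ of the second argument is the uniform law on the free players. Average over $j$ using convexity, and then over $i$ and $I$. This gives
$$\mathbb E_k^\nu\langle q\ln q\rangle\le\tfrac1k\mathrm{KL}(\nu\|\tilde\nu)+\tfrac{k-1}k\operatorname{avg}_{i\ne j}\mathrm{KL}(\nu\|\tilde\nu^{ij})\le2J.$$
Summing over $k$ in (4) completes the proof. ∎

**From a warm start.** Suppose that $\Lambda\ge0$ and
$$\nu(\mathcal A_\Lambda)\le\epsilon/2,\qquad\text{where }\mathcal A_\Lambda=\{\sigma:\nu(\sigma)>e^\Lambda\mu(\sigma)\}.\tag{13}$$
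Conditioning $\nu$ on the complement of $\mathcal A_\Lambda$ moves it by at most $\epsilon/2$ in total variation. The resulting law is at most $2e^\Lambda\mu$. Contraction in $L^2(\mu)$ gives
$$\|\nu P^t-\mu\|_{TV}\le\tfrac\epsilon2+\tfrac12e^{-\beta t}\sqrt{2e^\Lambda}\le\epsilon\quad\text{for }t\ge\beta^{-1}\big(\Lambda+\ln\tfrac2\epsilon\big).\tag{14}$$

**The initial rounds.** Let $t_1=\lceil N(\ln N+2)\rceil$, and fix an initial ordering $x$. Put $\nu_1=P^{t_1}(x,\cdot)$ and $\nu_0=Q^{t_1}(x,\cdot)$. We claim that
$$\Xi(\nu_1\|\nu_0)\le CB\ln N,\qquad\Xi(\nu_0\|U)\le\ln2,\qquad\Xi(U\|\mu)\le B.\tag{15}$$

For the first bound, every row satisfies $\sum_yP(z,y)^2/Q(z,y)\le1+\theta^2$. The two laws on trajectories therefore have $\Xi\le t_1\theta^2$. Passing to the endpoint cannot increase $\Xi$.

For the second, let $\lambda_1,\dots,\lambda_{N!-1}$ be the nontrivial eigenvalues of the walk that always applies a uniform transposition. Proposition 4.6 of [4], with $c=2$ and written in terms of eigenvalues, states that
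$$\sum_m e^{-2t\frac{N-1}N(1-\lambda_m)}\le1\quad\text{for }N\ge10,\ \ t\ge\tfrac N2(\ln N+2).$$
Taking $t=t_1/2$, we get
$$e^{\Xi(\nu_0\|U)}-1=\sum_m\Big(\frac{1+\lambda_m}2\Big)^{2t_1}\le\sum_me^{-t_1(1-\lambda_m)}\le1.$$

For the third, Lemma 1(i) gives $e^{\Xi(U\|\mu)}=\mathbb E_Ue^H\,\mathbb E_Ue^{-H}\le e^{N\ell^2/4}$.

**The first expression in (1).** By (15) and three applications of (11), every set $\mathcal A$ satisfies $\nu_1(\mathcal A)\le e^{CB\ln N}\mu(\mathcal A)^{1/8}$. Since $\mu(\mathcal A_\Lambda)\le e^{-\Lambda}$, the law $\nu_1$ satisfies (13) with $\Lambda=CB\ln(N/\epsilon)$. By (14) and the gap bound,
$$T_\mu(\epsilon)\le t_1+CB\beta^{-1}\ln(N/\epsilon)\le Ne^{\kappa+C\omega}\ln(N/\epsilon).$$

**The second expression in (1).** If $\ell>\frac12$, then $\ln(N/\epsilon)\le4B/\epsilon$, and the preceding bound suffices after enlarging $C$.

Otherwise, let $t_2=\lceil4N\ln\ln N\rceil$ and $\nu=\nu_1P^{t_2}$. By (12) and (15), $\mathrm{KL}(\nu_1\|U)\le CB\ln N$. Iterating Lemma 4 gives
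$$\mathrm{KL}(\nu\|U)\le\frac{\mathrm{KL}(\nu_1\|U)}{\ln N}+4N\ell^2\le CB.$$
Another use of (12) and (15) gives $\mathrm{KL}(\nu\|\mu)\le CB$. Since $\mathbb E_\nu(\ln\frac\nu\mu)_+\le\mathrm{KL}(\nu\|\mu)+1$, Markov's inequality yields (13) with $\Lambda=CB/\epsilon$. Therefore
$$T_\mu(\epsilon)\le t_1+t_2+\frac{CB}{\beta\epsilon}\le N\ln N+4N\ln\ln N+\frac{Ne^{\kappa+C\omega}}\epsilon.\qquad∎$$

### E. Proof of Theorem 2

Let $Y$ be as in Example 2. A swap can only increase the indicator at the position that receives the smaller player. It can only decrease the indicator at the other position. So $Y$ is $1$-Lipschitz.

Under $U$, the count $\#\{i:\sigma_i<i\}$ has the Eulerian distribution [18, Sec. 1.4]. This is the law of the integer part of a sum of $N$ independent uniform variables on $[0,1]$ [19]. Omitting position $2$ lowers the count by at most one. Thus $Y$ can be coupled to lie within distance $2$ of the centered sum, and
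$$\big|\ln\mathbb E_Ue^{\pm\lambda Y}-N\psi(\lambda)\big|\le2\lambda\quad\text{for all }\lambda>0.\tag{16}$$

**Part (a).** Take $H=\ell|Y|$ and $f=\max\{-1,\min\{1,\ell Y\}\}$. No swap changes $f$ at an ordering with $H\ge1+\ell$. So (2) gives
$$\mathcal E(f)\le\ell^2e^{1+\ell}/(2Z).$$
By (16), each of the events $\{f=1\}$ and $\{f=-1\}$ has $\mu$-probability at least $(e^{\kappa-2\ell}-e)/Z$. If $\kappa\ge2L+2$, this implies $\mathrm{Var}_\mu f\ge e^{\kappa-2\ell}/Z$, and therefore
$$1/\beta\ge Ne^{\kappa-3\ell-1}/B.$$

For $H=0$, the test function $\mathbf 1\{\sigma_1=1\}$ gives $1/\beta\ge N-1$, which covers the case $\kappa<2L+2$. Whichever of the two instances has the smaller gap thus satisfies $1/\beta\ge\max\{N-1,\ Ne^{\kappa-C\omega}\}$. The standard inequality $T_\mu(1/4)\ge(1/\beta-1)\ln2$ for reversible chains [20, Theorem 12.5] completes the proof.

**Part (b).** Choose $\ell\to0$ with $\|\mu\|_{LV}\le e^\ell$. Implement each acceptance by comparing a fresh uniform variable on $[0,1]$ with the acceptance probability. Call a round *active* if that variable is at most $(1+\theta)/2$. Only active rounds can change the ordering.

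Put $p=(1+\theta)/N$. Independently in each round, a given position avoids being actively selected with probability $1-p$. Two given positions both avoid it with probability
$$1-2p+\frac p{N-1}=(1-p)^2(1+O(N^{-2})).$$

Fix $\delta\in(0,1)$ and run $\lfloor(1-\delta)N\ln N\rfloor$ rounds. The number of positions never actively selected has mean $N^{\delta-o(1)}$. Its second moment is $1+o(1)$ times its squared mean. By Chebyshev's inequality, the number of positions that agree with the initial ordering tends to infinity in probability.

On the other hand, exchanging two players shows that $\mu(\sigma_i=a)\le e^\ell/N$. Under $\mu$, the expected number of such agreements is thus at most $e^\ell$. Hence the total variation distance tends to one. ∎

### F. Proof of Theorem 3

Put $t=\kappa-2\ell-\ln8$. For a relabeling $\pi$ of the players, define
$$H_\pi(\sigma)=(\ell Y(\pi\circ\sigma)-t)_+,\qquad\mathcal B_\pi=\{\sigma:H_\pi(\sigma)>0\}.$$
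Each $H_\pi$ is $\ell$-Lipschitz. By (16), $\mathbb E_Ue^{H_\pi}\ge8$, so the corresponding $\mu$ gives $\mathcal B_\pi$ mass at least $7/8$. On input $H_\pi$, the output must therefore lie in $\mathcal B_\pi$ with probability at least $5/8$.

Now let $\pi$ be uniformly random. By Markov's inequality and (16), any fixed ordering lies in $\mathcal B_\pi$ with probability at most
$$e^{-t/2}\,\mathbb E_Ue^{\ell Y/2}\le\sqrt8\,e^{2\ell}e^{N\psi(\ell/2)-\kappa/2}=\sqrt8\,e^{2\ell}\Big(\frac{\tanh(\ell/4)}{\ell/4}\Big)^{N/2}\triangleq p.$$

Fix the algorithm's random seed and run it on $H=0$. Its queries and its output form at most $m+1$ orderings, none of which depends on $\pi$. If all of them avoid $\mathcal B_\pi$, the run on $H_\pi$ is identical and its output misses $\mathcal B_\pi$. Averaging over $\pi$ and the seed gives $(m+1)p\ge5/8$. The theorem follows because $5/(8\sqrt8)>1/5$. ∎
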